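# Squared Extrapolation Under Parameter Transformations: Slow Attracting Orbits for SQUAREM Schemes of Every Order

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

A parameter transformation leaves the rate of the EM algorithm unchanged, but Varadhan and Roland found that it can greatly improve their squared extrapolation methods (SQUAREM). We show that it can also remove almost all of the acceleration, in a way that is stable under perturbation.

Let the eigenvalues $1-\lambda_1>\dots>1-\lambda_p$ of the EM Jacobian be distinct, with $p\ge3$. For every such problem, and for each of SqMPE1, SqRRE1 and SqHyb1, we construct an open set of transformations under which the direction of the error is attracted to an orbit of period two. This happens for an open cone of starting values near the solution, and we find the exact rate. As $\lambda_1\to0$, the speed-up over EM tends to $1/\lambda_{p-1}+1/\lambda_p$, which can be arbitrarily close to two. The likelihood increases in every cycle, and neither stagnation nor near breakdown occurs.

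For order $k\ge2$, $p\ge2k+1$ and almost every spectrum, a similar bound holds for every smooth rule that agrees with minimal polynomial extrapolation when the differences are linearly dependent. These schemes can also be made far slower than EM. If $2k-1$ of the $\lambda_i$ are of order $\varepsilon$ and the others are fixed, their rate can be $1-\Theta(\varepsilon^{2k-1})$.

## 2 Introduction

Let $F$ be the mapping defined by an EM algorithm, with the maximum likelihood estimate $x^*\in\mathbb R^p$ as a fixed point. The first order SQUAREM schemes of Varadhan and Roland [11] replace the iteration $x_{n+1}=F(x_n)$ by

$$x_{n+1}=x_n-2\alpha_nr_n+\alpha_n^2v_n, \tag{1}$$

where $r_n=F(x_n)-x_n$ and $v_n=F(F(x_n))-2F(x_n)+x_n$. The steplength $\alpha_n$ is computed from Euclidean inner products of $r_n$ and $v_n$. It therefore depends on the parametrization, although the EM iterates do not [11, Theorem 3.1].

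In the experiments of [11], a logit transformation improved the squared schemes several times over. That paper left the rates of the squared schemes, and the merits of their higher order versions, for future work. We ask how much acceleration can be guaranteed when the parametrization is arbitrary.

Earlier work suggests an optimistic answer. When $F$ is affine with a symmetric Jacobian, SqMPE1 is the Cauchy-Barzilai-Borwein method of Raydan and Svaiter [10]. This method has linearly convergent orbits, and Li and Wang [9] give one of period two in three dimensions. Such orbits are exceptional. Confirming a prediction of Dai and Fletcher [2], Gu [6] proved doubly exponential convergence from almost every start when there are at most three distinct eigenvalues. Gu also showed that a cycle has Jacobian determinant $-3$ in logarithmic coordinates, so these periodic orbits cannot attract.

Related examples are known for other methods. Akaike [1] and Forsythe [4] studied orbits of period two for one-step gradient schemes. Li, Jiang and Hong [8] found an attracting orbit of the Barzilai-Borwein method with computer assistance. Lerman and Zhang [7] constructed particular runs on which Anderson acceleration gains nothing. For GMRES, residual norms can be prescribed independently of the spectrum, for one starting vector and finitely many steps [5, 13].

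Our construction differs from these in three ways:

- (a) The EM problem is given, and only its coordinates are chosen.
- (b) The slow behavior is permanent, and holds for open sets of transformations and starting values.
- (c) It covers every order and a whole class of extrapolation rules.

The idea is to begin with a degenerate inner product in which all the rules coincide and each cycle acts, to first order, as a reflection. A rank-one perturbation then turns this neutral motion into a damped one.

## 3 Background and Basic Results

### 3.1 The EM Mapping and Its Parametrization

We assume that $F$ is differentiable at $x^*$, and that $x^*$ is a nondegenerate interior maximum of a twice differentiable log-likelihood. Under the usual regularity conditions [3],

$$A:=I-F'(x^*)=I_{comp}^{-1}I_{obs},$$

where $I_{comp}$ and $I_{obs}$ are the complete and observed information matrices. Throughout, the eigenvalues of $A$ are assumed distinct:

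$$0<\lambda_1<\dots<\lambda_p\le1.$$

The rate of EM is $1-\lambda_1$.

A *transformation* is a $C^1$ diffeomorphism $\Phi$ defined near $x^*$. The transformed scheme is the original scheme applied to $\Phi\circ F\circ\Phi^{-1}$. Put $B=\Phi'(x^*)$. In the coordinates $B^{-1}(\Phi(x)-\Phi(x^*))$, which agree with $x-x^*$ to first order, the matrix $A$ is unchanged and the scheme uses the inner product

$$\langle u,u'\rangle=u^TGu',\qquad G=B^TB.$$

Every positive definite $G$ arises from a linear transformation.

### 3.2 Squared Schemes of Order $k$

Let $\Delta$ be the forward difference operator on the sequence $x,F(x),F^2(x),\dots$, and let $r=\Delta x$. A squared scheme of order $k$ selects a real monic polynomial $\pi$ of degree $k$ and moves to

$$x^+=\pi(0)^{-2}\,\pi(-\Delta)^2x .$$

One cycle costs $2k$ evaluations of $F$. If $F$ is affine, then $(-\Delta)^ir=A^ir$ and $r^+=\pi(0)^{-2}\pi(A)^2r$.

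A *rule* computes $\pi$ from the Gram matrix $\Gamma$ of the vectors $(-\Delta)^ir$, $0\le i\le k$. Suppose that the leading $k\times k$ block of $\Gamma$ is positive definite. Minimal polynomial extrapolation takes the monic polynomial $\pi^M$ that minimizes $\|\pi(-\Delta)r\|^2$. The minimum $w$ is the Schur complement of the leading block.

Call $\Gamma$ *exact* if $w=0$ and $\pi^M(0)\ne0$. Call a rule *regular* if it is invariant under positive scaling of $\Gamma$, is smooth near every exact $\Gamma$, and returns $\pi^M$ at every exact $\Gamma$.

SqMPE$k$ is regular. So is SqRRE$k$, whose coefficient vector is proportional to the first column of the adjugate of $\Gamma$. Using $w$ as a coordinate in place of the last diagonal entry of $\Gamma$, we can write any regular rule near an exact $\Gamma$ as

$$\pi=\pi^M+w\,a(\Gamma), \tag{2}$$

where $a$ is smooth and takes values in the polynomials of degree less than $k$.

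For $k=1$ we have $\pi(\lambda)=\lambda-\mu$ and $\alpha=-1/\mu$. We consider all steplengths

$$\alpha=-\frac{\|r\|}{\|v\|}\,\psi(c),\qquad c=-\frac{\langle r,v\rangle}{\|r\|\|v\|}, \tag{3}$$

with $\psi$ smooth near $1$ and $\psi(1)=1$. Put $\gamma=(1+\psi'(1))/2$. The standard schemes are as follows, for $c>0$.

| Scheme | $\psi(c)$ | $\gamma$ |
|---|---|---|
| SqMPE1 | $1/c$ | $0$ |
| SqHyb1 | $1+c(1-c)$ | $0$ |
| S3 of [12] | $1$ | $1/2$ |
| SqRRE1 | $c$ | $1$ |

Write $\pi^M=\lambda-m$. Then $\|v\|^2/\|r\|^2=m^2+w/\|r\|^2$ and $c=m\|r\|/\|v\|$. For $m>0$, which is the only case we need, expanding Eq. 3 gives Eq. 2 with

$$a=-\frac{\gamma}{m\|r\|^2}+O(w). \tag{4}$$

### 3.3 Problems With Two Parameters

We first show that a result of the kind we seek needs $p\ge3$.

**Proposition 3.1.** *Let $p=2$ and let $F$ be affine. In any inner product, SqMPE1 satisfies $\|r_{n+1}\|/\|r_n\|\to0$ for all but countably many initial directions. If the cosine $\sigma$ of the angle between the eigenvectors is nonzero, then $n^{-2}\log\|r_n\|\to\log|\sigma|$ for these directions.*

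*Proof.* Let $t$ be the ratio of the first to the second coordinate of $r$ in a basis of unit eigenvectors. Then

$$\frac{\mu-\lambda_1}{\lambda_2-\lambda_1}=\frac{1+\sigma t}{1+2\sigma t+t^2},\qquad t^+=\frac{(1+\sigma t)^2}{t(t+\sigma)^2}.$$

Discard $t_0=\pm1$ and the countably many starts that lead to $t=0$, $t=\infty$ or $\mu=0$. Let $u_n$ be whichever of $t_n$ and $1/t_n$ lies in $(-1,1)$. The larger and smaller coordinates change places in each cycle, and

$$u_{n+1}=u_n\left(\frac{u_n+\sigma}{1+\sigma u_n}\right)^2 .$$

Hence $u_n\to0$ and $u_{n+1}/u_n\to\sigma^2$. The root $\mu_n$ approaches the eigenvalue belonging to the larger coordinate. So, for large $n$, the ratio $\|r_{n+1}\|/\|r_n\|$ lies between two positive multiples of $|u_n|$. Both claims follow. □

## 4 Slow Convergence of the Squared Methods

We say that a scheme of order $k$ *can be locked at rate* $R<1$ if there is a nonempty open set of positive definite matrices $G$ with the following property. Under every transformation whose matrix $G$ lies in this set, there is a nonempty open cone such that, whenever $x_0-x^*$ lies in the cone and is small enough,

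$$x_n\to x^*,\qquad \frac{\|x_{n+2}-x^*\|}{\|x_n-x^*\|}\to R^{4k}.$$

Thus $R$ is the rate per evaluation of $F$, and the *speed-up* over EM is $\log R/\log(1-\lambda_1)$.

**Theorem 4.1.** *Let $p\ge3$, and let $2\le j\le p-1$ satisfy $\lambda_j+\lambda_{j+1}>\lambda_1+\lambda_p$, as $j=p-1$ always does. Take a steplength of the form (3). If $\gamma>1$, assume also that $\lambda_1\le\lambda_j/9$. Then the scheme (1) can be locked at rate*

$$R=\left(\frac{2\lambda_j\lambda_{j+1}}{(\lambda_j-\lambda_1)(\lambda_{j+1}-\lambda_1)}-1\right)^{-1/2}\ \ge\ \Big(1-\frac{\lambda_1}{\lambda_j}\Big)\Big(1-\frac{\lambda_1}{\lambda_{j+1}}\Big).$$

*It can also be arranged that, in every cycle of these runs, (a) the likelihood increases, (b) $c\ge0.99$, and (c) $\alpha<-1$ if $\lambda_{j+1}\le0.58$.*

As $\lambda_1\to0$, the speed-up tends to $1/\lambda_j+1/\lambda_{j+1}$. By (a) and (b), these runs trigger neither a test for a fall in the likelihood [12] nor a restart for near orthogonality of $r$ and $v$ [11].

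**Theorem 4.2.** *Let $k\ge2$ and $p\ge2k+1$. For all $(\lambda_1,\dots,\lambda_p)$ outside a set of Lebesgue measure zero, every squared scheme of order $k$ with a regular rule has both of the following properties.*

*(a) It can be locked, with the likelihood increasing in every cycle, at rate*

$$R=\Big(2\prod_{i>p-2k}\frac{\lambda_i}{\lambda_i-\lambda_1}-1\Big)^{-1/(2k)}\ \ge\ \Big(1-\frac{\lambda_1}{\lambda_{p-2k+1}}\Big)^2 .$$

*(b) It can be locked at rate*

$$R=\Big(1+\frac{2\lambda_1\cdots\lambda_{2k-1}\lambda_p}{W}\Big)^{-1/(2k)},\qquad W=\max_{2k\le i<p}(\lambda_p-\lambda_i)\prod_{l<2k}(\lambda_i-\lambda_l).$$

If $\lambda_1,\dots,\lambda_{2k-1}$ are of order $\varepsilon$ and the other eigenvalues are fixed, then $1-R$ in part (b) is of order $\varepsilon^{2k-1}$. The corresponding quantity for EM is of order $\varepsilon$.

## 5 Construction and Stability of the Slow Orbits

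Until Section 5.6 we take $F$ to be affine and follow only the direction of $r$.

### 5.1 An Orbit of Period Two

Choose a set $Z$ of $2k$ eigenvalues and one further eigenvalue $\lambda_*$. Put

$$\omega(\lambda)=\prod_{z\in Z}(\lambda-z),\qquad \rho=-\tfrac12\omega(\lambda_*),\qquad P=\omega+\rho .$$

We use the following choices.

| Result | $Z$ | $\lambda_*$ |
|---|---|---|
| Theorem 4.1 | $\lambda_j,\lambda_{j+1}$ | $\lambda_1$ |
| Theorem 4.2(a) | $\lambda_{p-2k+1},\dots,\lambda_p$ | $\lambda_1$ |
| Theorem 4.2(b) | $\lambda_1,\dots,\lambda_{2k-1},\lambda_p$ | the eigenvalue attaining $W$ |

In the last case we discard the null set of spectra for which the maximum is tied.

Let $\Sigma=Z\cup\{\lambda_*\}$. In all three cases, $0<\omega(\lambda_i)/\omega(\lambda_*)<1$ for every eigenvalue outside $\Sigma$. Also, $\omega(0)/\omega(\lambda_*)$ exceeds $1$ in the first two cases and is negative in the third. Since $P/\rho=1-2\omega/\omega(\lambda_*)$, we obtain

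$$|P(\lambda_i)|<|\rho|\quad(\lambda_i\notin\Sigma),\qquad |\rho|<|P(0)|. \tag{5}$$

Each rate in Section 4 equals $|\rho/P(0)|^{1/(2k)}$. The lower bounds stated there follow from $2t-1\le t^2$.

Fix an eigenvector, of any length, for each point of $\Sigma$. Their span $V$ is then the space of real functions on $\Sigma$, with $A$ acting as multiplication by $\lambda$. All products below are pointwise. Let $1$ denote the constant function, and let $S$ equal $1$ on $Z$ and $-1$ at $\lambda_*$. Then

$$P=\rho S\ \text{ on }\Sigma,\qquad (S-1)u=u(\lambda_*)(S-1)\quad(u\in V). \tag{6}$$

Because $P$ changes sign, it has at least two real zeros. It therefore factors as $P=\pi_+\pi_-$ with real monic factors of degree $k$. We assume that the factors are coprime, and justify this in Sections 5.4 and 5.5. Define

$$r_+=1/\pi_+,\qquad r_-=S/\pi_- .$$

By Eq. 6, $\pi_+^2r_+=\rho r_-$ and $\pi_-^2r_-=\rho r_+$. So these directions form an orbit of period two whenever the rule returns $\pi_\pm$ at $r_\pm$. The unstable orbit in [9] rests on the same kind of identity, with $k=1$. Our task is to make the orbit attracting.

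Choose polynomials $g_1,g_1'$ of degree less than $k$ with $g_1\pi_--g_1'\pi_+=1$. Both are nonzero. Extend them to bases $g_1,\dots,g_k$ and $g_1',\dots,g_k'$ of the polynomials of degree less than $k$, and set

$$X_i=g_i/\pi_+,\qquad Y_i=g_i'/\pi_-,\qquad\text{so that}\quad X_1-Y_1=S/\rho. \tag{7}$$

The functions $1,X_1,\dots,X_k,Y_1,\dots,Y_k$ form a basis of $V$. Indeed, a vanishing combination of them, multiplied by $P$, is a polynomial of degree at most $2k$ with $2k+1$ zeros. Coprimality then forces every coefficient to vanish. By Eq. 7, we may replace $Y_1$ by $S$ in this basis.

### 5.2 Linearization

Suppose that the rule returns $\pi_\pm$ at $r_\pm$. As in [2, 6], we use logarithmic coordinates. A perturbation is written $\delta r=fr$, with $f\in V$ taken modulo constants. A cycle sends $f$ to $f+2\,\delta\pi/\pi$.

Let $s=\pi^Mr$. We have $w=\langle s,s\rangle$ and $\langle qr,s\rangle=0$ for $\deg q<k$. Differentiating these relations and Eq. 2 gives

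$$-\langle qr,\delta\pi^M r\rangle=\langle qr,fs\rangle+\langle fqr,s\rangle,\qquad \delta w=2\langle s,fs\rangle, \tag{8}$$

$$\delta\pi=\delta\pi^M+a\,\delta w+w\,\delta a. \tag{9}$$

Let $\ell_+f\in\mathbb R^k$ be the coordinates of $-\delta\pi$ at $r_+$ in the basis $(g_i)$. Define $\ell_-f$ in the same way at $r_-$, using $(g_i')$. Let $C_{\pm+}$ be the matrix with columns $\ell_\pm X_i$, and let $C_{\pm-}$ be the matrix with columns $\ell_\pm Y_i$.

For $f=\sum_i(\xi_iX_i+\zeta_iY_i)$, the two cycles perform the successive updates

$$\xi\leftarrow\xi-2(C_{++}\xi+C_{+-}\zeta),\qquad \zeta\leftarrow\zeta-2(C_{-+}\xi+C_{--}\zeta).$$

If $C_{--}=I$, the characteristic polynomial of their composition is

$$\chi(z)=\det\big[(z+1)\big((z-1)I+2C_{++}\big)-4z\,C_{+-}C_{-+}\big]. \tag{10}$$

We call the orbit *stable* if all zeros of $\chi$ lie in the open unit disc.

### 5.3 Stability

We allow semidefinite inner products for the moment. Fix numbers $1=c_1>c_2>\dots>c_k>0$. Define $\langle\cdot,\cdot\rangle_0$ on $V$ by three requirements:

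1. Its kernel is spanned by $1$ and $S$.
2. $X_i$ and $Y_i$ are unit vectors with $\langle X_i,Y_i\rangle_0=c_i$.
3. $X_i$ and $Y_i$ are orthogonal to $X_l$ and $Y_l$ for $l\ne i$.

These requirements are consistent with Eq. 7, and the form is positive semidefinite. By Eq. 6, it does not distinguish $Su$ from $u$.

The vectors $g_ir_+=X_i$ are therefore orthonormal, and so are the vectors $g_i'r_-=SY_i$. The vectors $\pi_+r_+=1$ and $\pi_-r_-=S$ are null. Hence both Gram matrices are exact, and the rule returns $\pi_\pm$ at $r_\pm$. Eqs. 8 and 9 give

$$C_{++}=C_{--}=I,\qquad C_{+-}=C_{-+}=\operatorname{diag}(c_i). \tag{11}$$

For this form, let $a_0$ be the value of $a$ at $r_+$, and let $\delta_ia$ be its variation for $f=X_i$. Put $b=a_0r_+$ and

$$\beta_i=-\langle X_i,X_ib\rangle_0-\langle X_i^2,b\rangle_0-\langle X_i,(\delta_ia)\,r_+\rangle_0 .$$

Call a linear functional $h$ on $V$ *compatible* if

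$$h(1)=1,\qquad h(S)=0,\qquad h(X_i)=\langle X_i,b\rangle_0\quad(1\le i\le k).$$

Such functionals exist, since $1,S,X_1,\dots,X_k$ are independent. The numbers $\beta_i$ do not depend on $h$.

**Lemma 5.1.** *Suppose that $h$ is compatible and that*

$$D_i:=h(X_i^2)+\beta_i<0\qquad(1\le i\le k).$$

*Then, for all small $\eta>0$, there is a functional $h_\eta=h+O(\eta)$ such that $r_\pm$ is a stable orbit for the form*

$$\langle u,u'\rangle=\langle u,u'\rangle_0+\eta\,h_\eta(u)h_\eta(u').$$

*Proof.* We keep $h_\eta(1)=1$ and $h_\eta(S)=0$, so that $\langle S,\cdot\rangle=0$ and $\langle1,\cdot\rangle=\eta h_\eta$.

*Step 1: the orbit survives.* At $r_-$ the vector $s=S$ is still null. The rule therefore returns $\pi_-$, and $w=\delta w=0$. Eq. 8 reduces to

$$-\langle qr_-,\delta\pi\,r_-\rangle=\langle qr_-,fS\rangle. \tag{12}$$

In particular, $C_{--}=I$ exactly.

At $r_+$, the equations $\langle X_i,s\rangle=0$ give

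$$\pi^M=\pi_+-\eta\sum_ih_\eta(X_i)g_i+O(\eta^2),\qquad w=\eta+O(\eta^2).$$

Hence

$$(\pi-\pi_+)/\eta=a_0-\sum_ih_\eta(X_i)g_i+O(\eta).$$

This expression is smooth in $\eta$ and in the functional, and it vanishes at $(0,h)$. Apply the implicit function theorem to the $k$ values $h_\eta(X_i)$, keeping the values on $1,S,Y_2,\dots,Y_k$ fixed. We obtain a smooth family $h_\eta$ for which $\pi=\pi_+$ exactly. At $r_+$ we then have

$$s=1-\eta b+O(\eta^2),\qquad \langle s,\cdot\rangle=O(\eta).$$

*Step 2: the diagonal of $C_{++}$.* Take $f=X_i$ and $qr_+=X_i$. Since $\langle s,X_i\rangle=0$, we have

$$\delta w=2\langle s,X_i(s-1)\rangle=O(\eta^2).$$

Eqs. 8 and 9 now give

$$-\langle X_i,\delta\pi\,r_+\rangle=\langle X_i,X_i\rangle+\eta D_i+O(\eta^2).$$

Both $C_{++}$ and the Gram matrix of the $X_i$ equal $I+O(\eta)$. It follows that

$$(C_{++})_{ii}=1+\eta D_i+O(\eta^2). \tag{13}$$

*Step 3: the direction $S$.* Take $f=S-1$, which equals $S$ modulo constants. By Eq. 6,

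$$\langle fu,\cdot\rangle=-\eta\,u(\lambda_*)\,h_\eta\qquad(u\in V).$$

At $r_+$ this gives $\delta\Gamma=O(\eta)$, so that $w\,\delta a=O(\eta^2)$. It also gives $\delta w=-2\eta+O(\eta^2)$. Up to $O(\eta^2)$, Eqs. 8 and 9 yield

$$(\ell_+S)_1=-\eta h(X_1)-\eta X_1(\lambda_*)+2\eta\langle X_1,b\rangle_0=\eta\big[h(X_1)-X_1(\lambda_*)\big].$$

To the same accuracy, Eq. 12 yields

$$(\ell_-S)_1=\langle SY_1,1-S\rangle=\eta\big[h(Y_1)-Y_1(\lambda_*)\big].$$

By Eq. 7, the difference of these two quantities is $\eta[h(S)-S(\lambda_*)]/\rho=\eta/\rho$. Substituting $S=\rho(X_1-Y_1)$ on the left, we find

$$(C_{++})_{11}-(C_{+-})_{11}-(C_{-+})_{11}+1=\eta/\rho^2+O(\eta^2). \tag{14}$$

The leading term is positive, and it depends on neither the rule nor $h$.

*Step 4: the zeros of $\chi$.* By Eq. 11, the off-diagonal entries of the matrix in Eq. 10 are $O(\eta)$. So the coefficients of $\chi$ differ by $O(\eta^2)$ from those of the product of the diagonal entries.

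At $\eta=0$ these entries are the pairwise coprime quadratics $(z+1)^2-4c_i^2z$. A factorization into coprime monic factors depends smoothly on the product. Therefore $\chi=\prod_i\chi_i$, with real monic quadratics

$$\chi_i(z)=(z+1)\big(z-1+2(C_{++})_{ii}\big)-4z\,(C_{+-})_{ii}(C_{-+})_{ii}+O(\eta^2).$$

Such a quadratic has both zeros in the open unit disc if $\chi_i(0)<1$ and $\chi_i(\pm1)>0$. From Eqs. 11, 13 and 14,

$$\chi_i(0)=1+2\eta D_i+O(\eta^2),\qquad \chi_i(-1)=4c_i^2+O(\eta),$$

$$\chi_i(1)=4(1-c_i^2)+O(\eta)\quad(i\ge2),\qquad \chi_1(1)=4\eta/\rho^2+O(\eta^2).$$

All the conditions hold for small $\eta>0$. □

It remains to find a compatible $h$ with every $D_i<0$.

### 5.4 Higher Order Schemes

Let $k\ge2$. Call a pair $(\pi_+,\pi_-)$ *exceptional* if its members have a common zero, or if $\pi_-^2$ is congruent to a constant modulo $\pi_+$.

Exceptional pairs form an algebraic set. It is a proper subset, because $(\lambda^k,\lambda^k+\lambda+1)$ is not exceptional. Their products therefore form a null set among the monic polynomials of degree $2k$. For fixed $\lambda_*$, the map $Z\mapsto\omega$ is a local diffeomorphism and $\omega\mapsto P$ is an invertible affine map. By Fubini's theorem, for almost every spectrum no factorization of $P$ is exceptional. We assume this from now on.

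We claim that $X_1^2$ is not in the span of $1,S,X_1,\dots,X_k$. Otherwise, for some constant $t$ and some $q$ of degree less than $k$, the polynomial $g_1^2-q\pi_+-t\pi_+^2$ would vanish on $Z$. It would then equal $-t\omega=-t(\pi_+\pi_--\rho)$, giving $g_1^2\equiv t\rho$ modulo $\pi_+$. But $g_1\pi_-\equiv1$ modulo $\pi_+$, so the pair would be exceptional.

Hence some functional $h^*$ vanishes on this span and has $h^*(X_1^2)<0$. The span does not depend on the choice of $g_2,\dots,g_k$. Choose these basis polynomials so close to $g_1$ that $h^*(X_i^2)<0$ for every $i$.

Now construct $\langle\cdot,\cdot\rangle_0$ and take any compatible $h^0$. The functional $h=h^0+Nh^*$ is compatible, and every $D_i$ is negative for large $N$. So Lemma 5.1 applies to every regular rule.

### 5.5 First Order Schemes

Let $k=1$ and $\lambda_*=\lambda_1$. Put $U=\lambda_j-\lambda_1$ and $U'=\lambda_{j+1}-\lambda_1$. The zeros of $P$ are $\lambda_1+\nu$ and $\lambda_1+\nu'$, where

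$$\nu,\nu'=\tfrac12\Big(U+U'\mp\sqrt{U^2+U'^2}\Big),\qquad \nu\nu'=\tfrac12UU'=-\rho .$$

They are positive and distinct. From $(\nu+\nu')^2\ge8\nu\nu'$ we get $\nu'>2\nu$. From $1/\nu<2/U+2/U'$ we get $\nu>U/4$.

Write $\pi_\pm=\lambda-\mu_\pm$ and $d=\mu_+-\mu_-$. Then $g_1=1/d$ and $r_+=dX_1$, and Eq. 4 gives $a_0=-\gamma/(\mu_+d^2)$. The compatible functional is unique, with $h(r_+)=-\gamma/\mu_+$.

Since $\pi_-=\pi_++d$, Eq. 6 gives $r_+^2=S(1+dr_+)/\rho$. Thus $X_1^2$ equals $X_1/\rho$ modulo the kernel of $\langle\cdot,\cdot\rangle_0$, and

$$h(r_+^2)=\frac d\rho\big(h(r_+)-r_+(\lambda_1)\big).$$

For $f=X_1$ and $\eta=0$, we have $\delta m=1/d$, $\delta\log\|r\|^2=2/\rho$ and $\delta w=0$. Hence

$$\delta_1a=-a_0\Big(\frac1{d\mu_+}+\frac2\rho\Big),\qquad \beta_1=-\frac{2a_0d}{\rho}-d\,\delta_1a=\frac{a_0}{\mu_+}.$$

Altogether,

$$d^2D_1=\frac{d}{\nu\nu'}\Big(\frac\gamma{\mu_+}-\frac1{\mu_+-\lambda_1}\Big)-\frac\gamma{\mu_+^2}. \tag{15}$$

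If $\gamma\le1$, take $\mu_+=\lambda_1+\nu'$. Then

$$\frac d{\nu\nu'}=\frac1\nu-\frac1{\nu'}>\frac1{\nu'}\ge\frac1{\mu_+},$$

so Eq. 15 is increasing in $\gamma$. It is negative at $\gamma=1$, and therefore $D_1<0$.

If $\gamma>1$, take $\mu_+=\lambda_1+\nu$. Now $d<0$, so Eq. 15 is decreasing in $\gamma$. Its value at $\gamma=1$ is at most $\lambda_1/(\nu^2\mu_+)-1/\mu_+^2$. The assumption $\lambda_1\le\lambda_j/9$ gives $\nu>2\lambda_1$, hence $\lambda_1\mu_+<\nu^2$. Again $D_1<0$.

### 5.6 Convergence

*Proof of Theorems 4.1 and 4.2.* Fix a small $\eta$ in Lemma 5.1. Extend the form to $\mathbb R^p$ by taking the remaining eigenvectors to be orthonormal and orthogonal to $V$.

The subspace $V$ is invariant. The multipliers of the orbit transverse to $V$ are $(P(\lambda_i)/\rho)^2$ for $\lambda_i\notin\Sigma$, and these are less than $1$ by Eq. 5. So the direction of $r_+$ is a fixed point of the two-cycle map on directions in $\mathbb R^p$, with all multipliers inside the unit disc.

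This map depends smoothly on the form. The fixed point therefore persists and remains attracting for all nearby forms, which include a nonempty open set of positive definite $G$. By local uniqueness it stays in $V$, with all its coordinates on $\Sigma$ nonzero.

The product of the two polynomials along the perturbed orbit must then have constant modulus on $\Sigma$, with the same signs as before. The only monic polynomial of degree $2k$ with this property is $P$. Since $P$ has finitely many factorizations, continuity shows that the two polynomials are still $\pi_+$ and $\pi_-$.

Now let $F$ be nonlinear, and use the coordinates of Section 3.1. Let $e=x-x^*$. Differentiability gives $(-\Delta)^ix=A^ie+o(\|e\|)$ for $1\le i\le2k$. For directions near the orbit, a cycle therefore differs from the affine cycle by $o(\|e\|)$, uniformly.

Let $e_*$ be the coordinate of $e$ at $\lambda_*$, and let $y$ be the deviation of $e/e_*$ from its value on the orbit. In a suitable norm, and for some $\theta<1$, two cycles give

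$$|y^{new}|\le\theta|y|+o(1),\qquad \frac{e_*^{new}}{e_*}=\Big(\frac{\rho}{P(0)}\Big)^2+O(|y|)+o(1).$$

Here $|y|$ is small, and the $o(1)$ terms tend to zero with $e_*$.

By Eq. 5, a set $\{|y|<\delta,\ 0<|e_*|<\delta'\}$ is mapped into itself if first $\delta$ and then $\delta'$ are chosen small. On this set $e_*\to0$ geometrically, and consequently $y\to0$. The error ratio over two cycles thus tends to $(\rho/P(0))^2=R^{4k}$, for odd as well as even $n$. This proves the locking statements.

Next we consider the likelihood, when $\lambda_*=\lambda_1$. If $\operatorname{Re}z\le\lambda_1$, then $|\omega(z)|\ge\omega(\lambda_1)$, whereas $\omega=\omega(\lambda_1)/2$ at each zero of $P$. So all zeros of $P$ have real part greater than $\lambda_1$, and

$$|\pi_\pm(\lambda_1)/\pi_\pm(0)|<1 .$$

The log-likelihood falls short of its maximum by $\frac12e^TI_{obs}e+o(\|e\|^2)$, and this quadratic form is diagonal in the eigenvectors of $A$. Each cycle on the orbit multiplies its $\lambda_1$ term by $(\pi_\pm(\lambda_1)/\pi_\pm(0))^4<1$.

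The eigenvector lengths in Section 5.1 were arbitrary. Take the one for $\lambda_1$ so long that its term makes up almost all of the quadratic form at both points of the orbit. Then both cycles reduce the form by a factor strictly less than $1$. Hence the likelihood increases in every cycle if $\delta$ and $\delta'$ are small.

Finally, let $k=1$. At $\eta=0$ we have $c=1$ at both points of the orbit, so part (b) of Theorem 4.1 follows by continuity. Part (c) follows from $0<\mu_\pm\le(1+2^{-1/2})\lambda_{j+1}<1$. □

**Remark 5.2.** The transformation in Theorem 4.1 need not deteriorate as EM slows down. Sections 5.3 and 5.5 concern only residual directions, and they remain valid at $\lambda_1=0$. The attracting orbit obtained there persists for small $\lambda_1>0$, and the argument above identifies its rate. So, when the eigenvectors and $\lambda_2,\dots,\lambda_p$ are fixed, a single $G$ gives the stated rate for all sufficiently small $\lambda_1$.

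## 6 Examples

### 6.1 A Gaussian Model

Let $A=\varepsilon I+\operatorname{diag}(0,6,8)/14$, with $0<\varepsilon<3/7$. Suppose that $z\sim N(x,I)$ is missing and that we observe $y\mid z\sim N(z,A^{-1}-I)$. The EM mapping is $F(x)=x+A(y-x)$.

In these coordinates, SqMPE1 converges doubly exponentially from almost every start [6]. Consider instead the form

$$\|u\|^2=(u_2-u_3)^2+\tfrac1{40}(u_1+4u_2-3u_3)^2 .$$

The residual directions $(1,2,3)$ and $(6,3,2)$ have Rayleigh quotients $\varepsilon+6/7$ and $\varepsilon+1/7$, and the scheme exchanges them. With $f=1/\pi_\pm$ as basis, Eq. 8 gives

$$C_{++}=\tfrac12,\qquad C_{+-}=C_{--}=1,\qquad C_{-+}=\tfrac8{23}.$$

Thus $\chi(z)=z(z-9/23)$ for every $\varepsilon$, and the orbit attracts strongly.

Adding a small multiple of $u_1^2$ makes the form definite. The attracting orbit persists, with the same steplengths. As $\varepsilon\to0$, these steplengths tend to $-7/6$ and $-7$, and the speed-up tends to $49/12$.

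### 6.2 Poisson Mixtures

For the Poisson mixture in [11], the Jacobian has reported eigenvalues $0.9957$, $0.7204$ and $0$. After a logit transformation, the squared schemes needed less than one twentieth of the evaluations used by EM.

With these eigenvalues, Theorem 4.1 gives $R\approx0.9806$. Each scheme therefore also has parametrizations of this same model in which its speed-up is about $4.6$ on an open set of starts. We do not claim that any run reported in [11] was locked.

## 7 Discussion

The best constant steplength, $\alpha=-2/(\lambda_1+\lambda_p)$, has local rate $(\lambda_p-\lambda_1)/(\lambda_p+\lambda_1)$ in every parametrization [11, Section 5.4]. Its speed-up tends to $2/\lambda_p$, and Varadhan and Roland turned to adaptive steplengths because this gain is modest.

When $\lambda_{p-1}$ is close to $\lambda_p$, Theorem 4.1 gives nearly the same value. So no guarantee for the steplengths (3) that holds in every parametrization can improve appreciably on the best constant steplength. This remains true if null sets of transformations and starting values are excluded.

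The results have limits. The transformations are built from the eigenvectors and depend on the rule. They may be badly conditioned, and the attracted cone may be narrow. We have not estimated how often locking occurs in parametrizations used in practice.

The theorems also do not cover rules with memory or randomization, or variants that add an EM step to each cycle. For $k\ge2$, we do not know whether $p\ge2k+1$ is necessary.

## 8 Summary and Conclusions

For every EM problem with distinct eigenvalues and at least three parameters, each standard first order SQUAREM scheme can be locked by a linear transformation into a speed-up that stays bounded as $\lambda_1\to0$. For almost every spectrum with $p\ge2k+1$, the same holds for every regular scheme of order $k\ge2$. With $2k-1$ slow modes, such a scheme can be slower than EM by an arbitrarily large factor. Any stronger guarantee for these schemes must restrict the parametrization or exclude an open set of starting values.

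## References

[1] Akaike, H. (1959), On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Annals of the Institute of Statistical Mathematics*, 11, 1-16.

[2] Dai, Y.-H., and Fletcher, R. (2005), On the asymptotic behaviour of some new gradient methods, *Mathematical Programming*, 103, 541-559.

[3] Dempster, A.P., Laird, N.M., and Rubin, D.B. (1977), Maximum likelihood from incomplete data via the EM algorithm, *Journal of the Royal Statistical Society B*, 39, 1-38.

[4] Forsythe, G.E. (1968), On the asymptotic directions of the s-dimensional optimum gradient method, *Numerische Mathematik*, 11, 57-76.

[5] Greenbaum, A., Pták, V., and Strakoš, Z. (1996), Any nonincreasing convergence curve is possible for GMRES, *SIAM Journal on Matrix Analysis and Applications*, 17, 465-469.

[6] Gu, R. (2026), Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions, arXiv:2609.25800.

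[7] Lerman, G., and Zhang, T. (2026), When windowed Anderson acceleration converges faster, arXiv:2610.30073.

[8] Li, D., Jiang, X., and Hong, M. (2026), Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$, arXiv:2607.21579.

[9] Li, Y., and Wang, Q. (2026), Counterexamples to R-superlinear convergence of cyclic steepest descent, arXiv:2610.00939.

[10] Raydan, M., and Svaiter, B.F. (2002), Relaxed steepest descent and Cauchy-Barzilai-Borwein method, *Computational Optimization and Applications*, 21, 155-167.

[11] Varadhan, R., and Roland, Ch. (2004), Squared extrapolation methods (SQUAREM): a new class of simple and efficient numerical schemes for accelerating the convergence of the EM algorithm, working paper, Johns Hopkins University.

[12] Varadhan, R., and Roland, Ch. (2008), Simple and globally convergent methods for accelerating the convergence of any EM algorithm, *Scandinavian Journal of Statistics*, 35, 335-353.

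[13] Vecharynski, E., and Langou, J. (2011), Any admissible cycle-convergence behavior is possible for restarted GMRES at its initial cycles, *Numerical Linear Algebra with Applications*, 18, 499-511.
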